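# Iteration complexity of two-stage stochastic linear programs without complete recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed [1] showed that, under complete recourse, smoothing solves a two-stage stochastic linear program in $O(1/\epsilon)$ main iterations, whatever the number $S$ of scenarios. This note replaces complete recourse by a bound on the mean norm of the optimal multipliers, and requires every scenario to be feasible within $\epsilon$. It considers deterministic methods that access the technology matrices only through one product $T_sx$ per scenario and one aggregate $\sum_s p_sT_s^\top\pi_s$ per iteration, with all other computation free. For normalized data of unrestricted dimension, the optimal worst-case number of iterations is shown to be $\Theta\big(\epsilon^{-1}+\min\{\epsilon^{-2},(\ln S/\epsilon)^{2/3}\}\big)$.

## 1 Introduction

We study the fixed-recourse problem with $S$ scenarios of probabilities $p_s>0$,

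$$f^*=\min\Big\{f(x,y)=c^\top x+\sum_{s=1}^S p_sq_s^\top y_s:\ x\in X,\ \ Wy_s=h_s+T_sx,\ \ y_s\ge0\ \ \forall s\Big\}. \tag{1}$$

The first-stage set $X\subset\mathbb R^{n_1}$ is convex and compact, and $W\in\mathbb R^{m_2\times n_2}$. The cone $\operatorname{pos}W=\{Wy:y\ge0\}$ need not equal $\mathbb R^{m_2}$, so each scenario may impose constraints on $x$. Norms are Euclidean or spectral, and $\mathbb B$ is the unit ball. We make two assumptions.

**(A1)** $X\subseteq\mathbb B$, and $\|T_s\|\le1$ for all $s$.

**(A2)** Problem (1) has an optimal solution, and multipliers $\pi_s^*$ with $\sum_sp_s\|\pi_s^*\|\le1$ such that

$$f(x,y)+\sum_sp_s(\pi_s^*)^\top(h_s+T_sx-Wy_s)\ge f^*\qquad\forall\,x\in X,\ y\ge0. \tag{2}$$

The constants $1$ fix the scale. Up to scaling the costs, (A2) holds for solvable problems with complete recourse. It also follows from strict feasibility. Indeed, suppose that some $x\in X$ remains feasible, at total cost at most $f^*+M$, whenever each $h_s$ is perturbed by at most $\gamma>0$. Then multipliers exist, and perturbing along $\pi_s^*$ in (2) gives $\sum_sp_s\|\pi_s^*\|\le M/\gamma$, regardless of $S$.

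For $x\in X$ and $y\ge0$, define

$$\rho(x,y)=\max_s\|h_s+T_sx-Wy_s\|,\qquad \operatorname{err}(x,y)=\max\{f(x,y)-f^*,\ \rho(x,y)\}.$$

We seek a pair with error at most $\epsilon$. By (A2),

$$f(x,y)\ge f^*-\rho(x,y). \tag{3}$$

Under complete recourse, Ahmed [1] combined Chen's quadratic approximation [3] with Nesterov's method [9] and obtained an $O(1/\epsilon)$ iteration bound that does not involve $S$. Without complete recourse, one can penalize $\rho$, which is a maximum over scenarios. The subgradient method then needs $O(1/\epsilon^2)$ iterations. Entropy smoothing of the maximum [9] needs $O(\sqrt{\ln S}/\epsilon)$, the order obtained by Zhang, Ahmed and Lan [13] for distributionally robust two-stage programs. A lower bound of order $1/\epsilon$ follows from work on a single linear system [7, 10].

The closest results concern the game $\min_{x\in\mathbb B}\max_s a_s^\top x$, in which each scenario has one row. Kornowski and Shamir [6] proved that deterministic methods need $\tilde\Omega(\epsilon^{-2/3})$ matrix-vector products. Karmarkar, O'Carroll and Sidford proved upper bounds of $\tilde O(\epsilon^{-7/9})$ [4] and then $\tilde O(\epsilon^{-2/3})$ [5]. These bounds suppress logarithmic factors, so they do not determine whether the number of scenarios matters.

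We show that it does. For the deterministic methods defined in Section 2, the optimal number of main iterations under (A1) and (A2) is

$$\Theta\Big(\frac1\epsilon+\min\Big\{\frac1{\epsilon^2},\Big(\frac{\ln S}{\epsilon}\Big)^{2/3}\Big\}\Big),\qquad 0<\epsilon\le 1. \tag{4}$$

For every $W$ that lacks complete recourse, no bound independent of $S$ and $n_1$ can improve on the order $1/\epsilon^2$. The matching upper bound improves on $O(\sqrt{\ln S}/\epsilon)$, although it uses an expensive master problem and gives no gain in arithmetic cost. The same proofs give the exact order of the optimal primal error in the game above, including its logarithmic factor, when $S$ is at least the cube of the number of iterations.

## 2 Summary of Ahmed's framework

For $\mu>0$, the approximation minimized in [1] is

$$f_\mu(x)=c^\top x+\sum_sp_s\max\Big\{\pi^\top(h_s+T_sx)-\frac\mu2\|\pi\|^2:\ W^\top\pi\le q_s\Big\}.$$

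Its gradient is $c+\sum_sp_sT_s^\top\pi_s$, where $\pi_s$ attains the maximum for scenario $s$.

**Theorem 2.1** [1] *Suppose that (A1) holds, $\operatorname{pos}W=\mathbb R^{m_2}$, and every second-stage dual is feasible. For a suitable $\mu$, Nesterov's scheme applied to $f_\mu$ finds an $\epsilon$-optimal first-stage decision in $O(1/\epsilon)$ iterations. The constant depends only on $W$ and $\sum_sp_s\|q_s\|^2$.*

The constant in [1] is printed with the first moment of $\|q\|$. The argument there gives the second moment, since it bounds $\|\pi\|^2$.

Each iteration of this scheme uses the matrices $T_s$ in two ways, which we take as a definition.

**Main iteration.**

1. Choose any $x\in\mathbb R^{n_1}$ and obtain $T_1x,\dots,T_Sx$.
2. Choose any $\pi_1,\dots,\pi_S\in\mathbb R^{m_2}$ and obtain $\sum_sp_sT_s^\top\pi_s$.

A *method* is a deterministic procedure that is given all the data except the $T_s$, performs $N$ main iterations, and returns $\hat x\in X$ and $\hat y\ge0$. Its memory and other computations are unrestricted. It may therefore change the smoothing, keep multipliers for each scenario, or reweight the scenarios after seeing all their residuals. The single-cut L-shaped method with feasibility cuts [11] is also of this form.

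Let $\mathcal E(N,S)$ be the infimum, over methods, of the worst-case error on problems with $S$ scenarios that satisfy (A1) and (A2). The dimensions are unrestricted. From now on, all constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 3 Lower bounds without complete recourse

We first consider a deterministic *procedure* that accesses a matrix $A$ with $2N+2$ columns in $N$ rounds. In round $j$ it chooses $x_j$, sees $Ax_j$, chooses $\lambda_j$, and sees $A^\top\lambda_j$. It then outputs $x_{N+1}$. The first lemma is a form of Nemirovsky's adaptive choice of orthogonal directions [7].

**Lemma 1** *Fix a procedure and a vector $d_1$. Fix also a rule that, for $j=1,\dots,N$, assigns to $\lambda_1,\dots,\lambda_j$ a vector $d_{j+1}$ orthogonal to all of them. Put $d_{N+2}=0$. Then there is a matrix*

$$A=\sum_{j=1}^{N+1}(d_j-d_{j+1})e_j^\top, \tag{5}$$

*with orthonormal $e_j$ and with the $d_j$ generated by the run of the procedure on $A$, such that $e_{N+1}^\top x_{N+1}=0$. The unit vector $x^\circ=\sum_je_j/\sqrt{N+1}$ satisfies $Ax^\circ=d_1/\sqrt{N+1}$.*

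**Proof:** When $x_j$ is chosen, for $j\le N+1$, pick a unit vector $e_j$ orthogonal to $x_1,\dots,x_j,e_1,\dots,e_{j-1}$. The dimension allows this. For $j\le N$, answer the first query with

$$\sum_{i<j}(e_i^\top x_j)(d_i-d_{i+1}).$$

When $\lambda_j$ is chosen, form $d_{j+1}$ and answer with

$$\sum_{i\le j}\big((d_i-d_{i+1})^\top\lambda_j\big)e_i.$$

These answers agree with (5), because $e_i\perp x_j$ for $i\ge j$ and $d_i\perp\lambda_j$ for $i>j$. The last claim follows by telescoping. □

The next lemma is the main construction. In each round, a small fraction of the rows cancels the contribution of all rows that are still hidden.

**Lemma 2** *Let $N\ge1$ and $S\ge\max\{2,N^3\}$, and put*

$$\alpha=\frac{\min\{N,\ln S\}}{6N},\qquad \sigma=\frac{\alpha}{\sqrt{N+1}}.$$

*For every procedure there is a matrix $A$ with $S$ rows $a_s^\top$, each of norm at most $\sqrt2$, such that*

*(i) some unit vector $x^\circ$ satisfies $a_s^\top x^\circ=\sigma$ for all $s$;*

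*(ii) the output satisfies $a_s^\top x_{N+1}=0$ for some $s$.*

**Proof:** Write $\mathbf 1_R$ for the indicator vector of $R$. Let $R_0=\{1,\dots,S\}$ and $d_1=\alpha\mathbf 1_{R_0}$. Given $R_{j-1}$ and $\lambda_1,\dots,\lambda_j$, consider the polytope

$$Z_j=\big\{z\in[0,1]^S:\ z_s=0\ \ \forall s\notin R_{j-1},\quad \lambda_i^\top z=\alpha\lambda_i^\top\mathbf 1_{R_{j-1}}\ \ \forall i\le j\big\}.$$

It contains $\alpha\mathbf 1_{R_{j-1}}$. Let $z^j$ be a vertex minimizing $\sum_sz_s$, and set

$$d_{j+1}=\alpha\mathbf 1_{R_{j-1}}-z^j,\qquad R_j=\{s\in R_{j-1}:z_s^j=0\}.$$

Then $d_{j+1}$ is orthogonal to $\lambda_1,\dots,\lambda_j$. Let $A$ be the matrix of Lemma 1 for this rule. Claim (i) holds by that lemma.

The vector $d_{j+1}$ equals $\alpha$ on $R_j$ and vanishes outside $R_{j-1}$. Hence (5) gives

$$a_s=z_s^je_j+(\alpha-z_s^j)e_{j+1}\quad(s\in R_{j-1}\setminus R_j),\qquad a_s=\alpha e_{N+1}\quad(s\in R_N).$$

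So $\|a_s\|^2\le2$, and (ii) holds provided that $R_N\ne\emptyset$.

Apart from the bounds on its coordinates, $Z_j$ is defined by $j$ equations. The vertex $z^j$ therefore has at most $j$ coordinates strictly between $0$ and $1$. By minimality, at most $\alpha|R_{j-1}|$ of its coordinates equal $1$. Thus $|R_j|\ge(1-\alpha)|R_{j-1}|-j$. Since $1-\alpha>e^{-2\alpha}$,

$$|R_N|\ge(1-\alpha)^NS-N^2>S^{2/3}-N^2\ge0.\qquad\square$$

**Theorem 3.1** *Let $N\ge1$ and $S\ge\max\{2,N^3\}$, and let $W$ be any matrix with $\operatorname{pos}W\ne\mathbb R^{m_2}$. For every method there is a problem (1) with recourse matrix $W$, satisfying (A1) and (A2), on which*

$$\operatorname{err}(\hat x,\hat y)\ge\frac{\min\{N,\ln S\}}{108\,N^{3/2}}. \tag{6}$$

*The problem has equally likely scenarios, $q_s=0$, $\|c\|\le1$, $X=\mathbb B$ and $n_1\le2N+3$. For $W=[1]$ it can be chosen strictly feasible, with a known point of $X$ at which $h_s+T_sx=1/2$ for all $s$.*

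**Proof:** The right-hand side of (6) is at most $\sigma/12$. In both constructions below, the data given to the method do not depend on $A$, and a main iteration can be simulated by one round of products with $A$. So Lemma 2 applies.

Since $\operatorname{pos}W$ is a proper closed convex cone, there is a unit vector $v$ with $W^\top v\ge0$. Take

$$c=0,\qquad h_s=-\tfrac\sigma2v,\qquad T_s=\tfrac12va_s^\top .$$

The pair $(x^\circ,0)$ is feasible, and (A2) holds with zero multipliers. In a scenario with $a_s^\top\hat x=0$, we have $v^\top(h_s+T_s\hat x-W\hat y_s)\le-\sigma/2$. Hence $\rho\ge\sigma/2$.

For the last claim, let $W=[1]$ and let the first-stage vector be $(\tau,x)\in\mathbb B$. Take the cost $\tau/4$ and the constraints $y_s=(\tau+a_s^\top x)/2\ge0$. The point $(1,0)$ has slack $1/2$ in every scenario, so multipliers exist, and (2) forces $\pi_s^*\le0$. Evaluating (2) at this point with $y=0$ gives

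$$\tfrac14-\tfrac12\sum_sp_s|\pi_s^*|\ge f^*\ge-\tfrac14,$$

which proves (A2). The point $(-\sigma/2,x^\circ/2)$ is feasible, so $f^*\le-\sigma/8$. A scenario with $a_s^\top\hat x=0$ shows that the output has $\rho\ge-\hat\tau/2$. Therefore

$$\tfrac32\operatorname{err}\ge(\hat\tau/4-f^*)+\rho/2\ge\sigma/8.\qquad\square$$

The term $1/\epsilon$ in (4) comes from a known bound, whose proof we include for completeness.

**Theorem 3.2** (cf. [7]) *For all $N,S\ge1$, we have $\mathcal E(N,S)\ge1/(2N+2)$.*

**Proof:** Let $m_2=2N+2$ and fix a unit vector $d_1$. In Lemma 1, let $d_{j+1}$ be a unit vector orthogonal to $\lambda_1,\dots,\lambda_j,d_1,\dots,d_j$. Then $\|A\|\le2$. Take $X=\mathbb B$, $W=0$, zero costs, and identical scenarios with $T_s=A/2$ and $h_s=-d_1/(2\sqrt{N+1})$. The pair $(x^\circ,0)$ is feasible, and (A2) holds with zero multipliers.

The vector $d=\sum_{j\le N+1}d_j$ satisfies $A^\top d=e_{N+1}$, so $d^\top T_s\hat x=0$. Thus $\rho\ge|d^\top h_s|/\|d\|=1/(2N+2)$. □

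## 4 Smooth minimization without complete recourse

We now show that these bounds are attained. Let $A$ consist of $K$ blocks $A_s$, each with at most $m$ rows and with $\|A_s\|\le1$. Let $\phi$ be a known, finite convex function satisfying

$$|\phi(z)-\phi(z')|\le\tfrac12\max_s\|z_s-z_s'\|. \tag{7}$$

Put $F(x)=\phi(Ax)$. Let $\bar x$ minimize $F$ over $\mathbb B$, with value $F^*$. For a subspace $V$ with orthogonal projector $P_V$, let $F_V$ be the minimum of $F$ over $\mathbb B\cap V$. By Fenchel duality,

$$F_V=\max_\pi D_V(\pi),\qquad D_V(\pi)=-\phi^*(\pi)-\|P_VA^\top\pi\|.$$

By (7), $\sum_s\|\pi_s\|\le1/2$ wherever the conjugate $\phi^*$ is finite.

Fix $N\ge1$, and set $\kappa=\sqrt{\min\{m,N\}}$ and $\Lambda=\ln K+2\kappa+1$. Note that $\Lambda\ge3$. On the compact convex set

$$\mathcal D=\Big\{(w,\pi):\ \sum_sw_s=1,\ \ \|\pi_s\|\le w_s\ \ \forall s\Big\},$$

write $u_s=\pi_s/w_s$ and define the smoothing term

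$$\omega_V(w,\pi)=\sum_sw_s\Big[\ln(Kw_s)+\kappa\|u_s\|^2+\|P_VA_s^\top u_s\|^2+\frac{\|A_sP_V\|_{\rm F}^2}{\kappa}\Big]. \tag{8}$$

Here $\|\cdot\|_{\rm F}$ is the Frobenius norm, and terms with $w_s=0$ are zero. The first two terms in the bracket are entropy and quadratic smoothing. The last two charge each block for its restriction to $V$, which will be the part already observed.

The function $\omega_V$ is nonnegative and continuous on $\mathcal D$. It is convex, being a sum of entropy, perspectives of convex quadratics, and a linear function. If $\dim V\le N$, then $\|A_sP_V\|_{\rm F}^2\le\kappa^2$, and so $\omega_V\le\Lambda$.

For $\mu>0$, the master problem is

$$\Psi(V)=\max\{D_V(\pi)-\mu\,\omega_V(w,\pi):\ (w,\pi)\in\mathcal D\}. \tag{9}$$

It depends on $A$ only through $AP_V$. Every $\pi$ with $\phi^*(\pi)<\infty$ can be completed to a point $(w^\circ,\pi)\in\mathcal D$ with $w^\circ>0$. The objective is upper semicontinuous, so the maximum is attained, and

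$$F_V-\mu\Lambda\le\Psi(V)\le F_V\qquad\text{if }\dim V\le N. \tag{10}$$

Every maximizer has $w>0$. To see this, suppose that $w_s=0$, and move $w$ a fraction $t$ of the way to $w^\circ$. The term $w_s\ln w_s$ changes by $tw_s^\circ\ln(tw_s^\circ)$, while by convexity the other terms increase by at most a multiple of $t$. So $\omega_V$ decreases for small $t$, a contradiction.

**Subspace smoothing scheme.**

0. Set $V=\{0\}$, $\eta=1/8$ and $\bar\epsilon=256\Lambda N^{-3/2}$.
1. If $4\eta\le\bar\epsilon$, return $V$. Otherwise set $\mu=\eta/\Lambda$ and $k=\lfloor(13\Lambda/\eta)^{2/3}\rfloor+1$.
2. Repeat $k$ times: find a maximizer $(w,\pi)$ of (9), compute $g=A^\top\pi$ and $Ag$, and replace $V$ by $V+\operatorname{span}\{g\}$.
3. Halve $\eta$ and return to step 1.

Entropy-regularized master problems appear in boosting [12]. Our analysis also uses the second-order inequality behind the Prod algorithm [2], and the orthogonality argument familiar from conjugate gradient methods [8].

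**Lemma 3** *Let $(w,\pi)$ maximize (9), and let $g=A^\top\pi$ and $V'=V+\operatorname{span}\{g\}$. Write $g-P_Vg=\theta e$, where $\theta\ge0$ and $e$ is a unit vector, or $e=0$ if $\theta=0$. Then $\delta=\Psi(V)-\Psi(V')\ge0$, and*

$$\Psi(V)-F^*\le\theta\,|e^\top\bar x|,\qquad \theta\le\sqrt\delta+\frac{2\delta}\mu. \tag{11}$$

**Proof:** The first inequality follows from

$$F^*\ge g^\top\bar x-\phi^*(\pi)\ge D_V(\pi)+\theta e^\top\bar x\ge\Psi(V)+\theta e^\top\bar x.$$

The other claims are trivial if $\theta=0$, so assume that $\theta>0$. Let $(w',\pi')$ maximize (9) for $V'$, and put

$$u_s'=\pi_s'/w_s',\qquad b_s=A_se,\qquad \beta_s=b_s^\top u_s,\qquad \beta_s'=b_s^\top u_s'.$$

Then $\|b_s\|\le1$, $|\beta_s|\le1$ and $\theta=\sum_sw_s\beta_s$. Let $\theta'=\sum_sw_s'\beta_s'=e^\top A^\top\pi'$ and $H=\sum_sw_s'\ln(w_s'/w_s)\ge0$.

The first two terms of (8) form a convex function that is differentiable at $(w,\pi)$. Its value at $(w',\pi')$ exceeds its linearization at $(w,\pi)$ by $H+\kappa\sum_sw_s'\|u_s'-u_s\|^2$. The rest of the objective in (9) is concave. Optimality of $(w,\pi)$ therefore gives

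$$\Psi(V)\ge D_V(\pi')-\mu\,\omega_V(w',\pi')+\mu\Big(H+\kappa\sum_sw_s'\|u_s'-u_s\|^2\Big).$$

Since $P_{V'}=P_V+ee^\top$,

$$\omega_{V'}(w',\pi')-\omega_V(w',\pi')=\sum_sw_s'\big((\beta_s')^2+\|b_s\|^2/\kappa\big).$$

The norms $\|P_{V'}A^\top\pi'\|$ and $\|P_VA^\top\pi'\|$ are at most $1/2$, and their squares differ by $(\theta')^2$. Hence $D_V(\pi')-D_{V'}(\pi')\ge(\theta')^2$. Combining these three relations,

$$\delta\ge(\theta')^2+\mu E,\qquad E=H+\sum_sw_s'\Big(\kappa\|u_s'-u_s\|^2+(\beta_s')^2+\frac{\|b_s\|^2}\kappa\Big). \tag{12}$$

The numbers $w_s(1-\beta_s/2)/(1-\theta/2)$ form a probability vector, and the relative entropy of $w'$ with respect to it is nonnegative. Using $-t-t^2\le\ln(1-t)\le-t$ for $|t|\le1/2$, we get

$$0\le H-\sum_sw_s'\ln\Big(1-\frac{\beta_s}2\Big)+\ln\Big(1-\frac\theta2\Big)\le H+\sum_sw_s'\Big(\frac{\beta_s}2+\frac{\beta_s^2}4\Big)-\frac\theta2 .$$

Moreover, $|\beta_s-\beta_s'|\le\|b_s\|\,\|u_s-u_s'\|$, so

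$$\beta_s\le\beta_s'+\frac\kappa2\|u_s-u_s'\|^2+\frac{\|b_s\|^2}{2\kappa},\qquad \frac{\beta_s^2}2\le(\beta_s')^2+\|u_s-u_s'\|^2 .$$

As $\kappa\ge1$, substitution gives $\theta\le\theta'+2E$. Together with (12), this proves the second inequality in (11). □

**Theorem 4.1** *The subspace smoothing scheme uses at most $N$ products with each of $A$ and $A^\top$. It returns a subspace $V$, on which $A$ is known, with*

$$F_V-F^*\le\frac{256\big(\ln K+2\sqrt{\min\{m,N\}}+1\big)}{N^{3/2}}.$$

**Proof:** Since $\Lambda/\eta\ge24$, we have $k\le(14\Lambda/\eta)^{2/3}$. Step 2 is entered only when $\eta>\bar\epsilon/4$. The total number of repetitions is therefore at most

$$\frac{(56\Lambda/\bar\epsilon)^{2/3}}{1-2^{-2/3}}=\frac{(7/32)^{2/3}}{1-2^{-2/3}}\,N\le N.$$

In particular, (10) applies throughout.

It remains to show that $F_V-F^*\le4\eta$ at every visit to step 1. Initially this follows from (7). Suppose that it holds before step 2, but that $F_V-F^*>2\eta$ afterwards. By (10) and the monotonicity of $\Psi$, all values of $\Psi$ during this step lie in $(F^*+\eta,F^*+4\eta]$.

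Let $\theta_t,e_t,\delta_t$, for $t=1,\dots,k$, be the quantities of Lemma 3 in the $k$ repetitions. Then $\sum_t\delta_t\le3\eta$ and $\theta_t|e_t^\top\bar x|>\eta$. The $e_t$ are orthonormal, so $\sum_t\theta_t^{-2}\le\eta^{-2}$. Hölder's inequality gives $k^3\le(\sum_t\theta_t)^2\sum_t\theta_t^{-2}$. By (11),

$$\eta k^{3/2}\le\sum_t\theta_t\le\sqrt{3\eta k}+6\Lambda\le\tfrac12\eta k^{3/2}+\tfrac32+6\Lambda .$$

Thus $\eta k^{3/2}\le13\Lambda$, contrary to the choice of $k$. □

**Theorem 4.2** *Let $N\ge1$.*

*(i) For every $S\ge1$,*

$$\mathcal E(N,S)=\Theta\Big(\frac1N+\frac{\min\{N,\ln S\}}{N^{3/2}}\Big).$$

*(ii) Fix $W$ with $\operatorname{pos}W\ne\mathbb R^{m_2}$, and let $S\ge\max\{N^3,\exp(\sqrt{m_2})\}$. Over problems with this $W$ that satisfy (A1), (A2), $X=\mathbb B$ and $\|c\|\le1$, with $n_1$ unrestricted, the optimal worst-case error is $\Theta(\min\{N,\ln S\}/N^{3/2})$.*

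*(iii) Let $S\ge\max\{2,N^3\}$. Consider $\min_{x\in\mathbb B}\max_{s\le S}a_s^\top x$, with $\|a_s\|\le1$ and unrestricted dimension. The optimal worst-case objective error of a deterministic procedure using $N$ rounds of products with $A$ and $A^\top$ is $\Theta(\min\{N,\ln S\}/N^{3/2})$.*

**Proof:** The lower bound in (i) follows from Theorems 3.1 and 3.2. When $S<\max\{2,N^3\}$, the latter suffices, since then $\ln S\le3\sqrt N$. The lower bound in (ii) is Theorem 3.1. For (iii), apply Lemma 2 and use the rows $-a_s^\top/\sqrt2$. The optimal value is at most $-\sigma/\sqrt2$, while the output has value at least $0$.

For the upper bounds, we first note that $N$ rounds suffice to find $x\in\mathbb B$, with $Ax$ known, such that $F(x)-F^*\le\zeta$ for a known number

$$\zeta=O\big(\min\{N^{-1/2},\ \Lambda N^{-3/2}\}\big). \tag{13}$$

The first term is the standard bound for the projected subgradient method [8], because $F$ is $\frac12$-Lipschitz. It also covers $N=1$. For $N\ge2$, the second follows from Theorem 4.1 with $N-1$ in place of $N$. The extra round accounts for the order of the two products.

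For (i), take the blocks $A_0=I$ and $A_s=T_s$ for $s=1,\dots,S$. Since $p_s>0$, a round costs one main iteration. Define

$$r(z,x',y)=\max\Big\{\|z_0-x'\|,\ \max_{s\ge1}\|h_s+z_s-Wy_s\|\Big\},$$

$$\phi(z)=\inf\big\{\tfrac18f(x',y)+\tfrac12r(z,x',y):\ x'\in X,\ y\ge0\big\}.$$

At $z=Ax$, assumption (A1) gives $\rho(x',y)\le2r$. By (3),

$$\tfrac18f(x',y)+\tfrac12r\ge\tfrac18f^*+\tfrac14r. \tag{14}$$

It follows that $\phi$ is finite, convex and satisfies (7), and that $F^*=f^*/8$. The definition of $\phi$ does not involve the $T_s$.

Take $x$ as in (13), and return a pair $(x',y)$ within $\zeta$ of the infimum defining $\phi(Ax)$. The left side of (14) is then at most $f^*/8+2\zeta$. Hence $f(x',y)-f^*\le16\zeta$ and $\rho(x',y)\le2r\le16\zeta$. Finally, $\Lambda\le\ln(S+1)+2\sqrt N+1$, which gives (i).

For (ii), replace the block $A_0$ by $c^\top$ and use

$$\phi(z)=\tfrac18z_0+\inf_{y\ge0}\Big\{\tfrac18\sum_sp_sq_s^\top y_s+\tfrac14\max_{s\ge1}\|h_s+z_s-Wy_s\|\Big\}.$$

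For $x\in\mathbb B=X$, inequality (3) gives $\frac18f+\frac14\rho\ge\frac18f^*+\frac18\rho$. As before, $\phi$ is finite, convex and satisfies (7), $F^*=f^*/8$, and a pair with error at most $16\zeta$ can be returned. Now $m=m_2$, so $\Lambda=O(\ln S)$.

For (iii), take $A_s=a_s^\top$ and $\phi(z)=\frac12\max_sz_s$. Then $\Lambda=\ln S+3$, and (13) gives the result. □

Solving part (i) for $N$ gives (4). Within this class of methods, the $O(1/\epsilon)$ bound of [1] thus survives the loss of complete recourse exactly as long as $\ln S=O(\epsilon^{-1/2})$. Beyond that point the iteration count grows as $(\ln S)^{2/3}$. Once $\ln S$ reaches order $\epsilon^{-2}$, no choice of smoothing improves on the order of the subgradient method. The lower bounds do not cover randomized methods, or methods that obtain the vectors $T_s^\top\pi_s$ separately, such as multicut decomposition.
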